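\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Price of Obvious Strategyproofness\\ for Deterministic Bipartite Flow Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the moneyless flow problems of Chandramouli and Sethuraman~\cite{cs13}, in which agents with single-peaked preferences occupy the nodes or the edges of a bipartite network. In both models their edge-fair rule is consistent, group strategyproof, and selects a maximum flow. We determine exactly what fraction of the maximum flow can be guaranteed by an \emph{obviously strategyproof} rule, among deterministic rules that never exceed a reported peak. With agents on the nodes nothing is lost: the edge-fair and egalitarian rules are obviously strategyproof. With agents on the edges the answer is $2\sqrt2-2\approx0.828$. It is attained by a simple ascending clock, even when the supply and demand constraints are replaced by two arbitrary polymatroids. If the rule must also be edge consistent, the answer is $1/2$. Finally, when the edges and one side of the market are strategic the answer is $1-1/e$, and when the edges and both sides are strategic it is $1/2$.
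\end{abstract}

\section{Introduction}

We study how much of a commodity can be moved through a bipartite network, without money, by a mechanism whose participants can easily see that they should be truthful. Suppliers are joined to demanders by a set of edges, and every supplier, demander and edge has a bound on the amount it handles. Some of these bounds are public. The others are the ideal amounts, or \emph{peaks}, of agents with single-peaked preferences, and must be elicited. The planner wants a large total flow that respects all the bounds.

When there is a single supply node, this is the division problem of Sprumont~\cite{spr}, whose uniform rule is efficient, fair and strategyproof. A planner can run the uniform rule by raising all shares together and letting each agent say when she has had enough. What has been offered is never withdrawn, so an agent who decides when to stop need not reason about the others or understand the rule. Li~\cite{li} formalized this kind of simplicity as \emph{obvious strategyproofness} (OSP). It is often very restrictive in markets without money~\cite{ag,pt}. For a single resource, however, Arribillaga, Mass\'o and Neme~\cite{amn} show, in a model with indivisible units, that the whole family of sequential allotment rules satisfies it.

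The network problem with agents on the nodes is due to Bochet et al.~\cite{bims}, whose egalitarian rule selects a Lorenz dominant allocation and is group strategyproof~\cite{cs11}. Moulin and Sethuraman~\cite{ms} study network rules that are consistent. Chandramouli and Sethuraman~\cite{cs13} obtain consistency and group strategyproofness together through the edge-fair rule. They introduce a second model in which the agents control the edges, and they examine what consistency costs in terms of fairness. Moulin~\cite{moulin} later constructed efficient, fair and group strategyproof rules for single-peaked agents over general convex feasible sets. Thus dominant-strategy incentives cost nothing in either model. It is natural to ask whether the transparency of the uniform rule also survives in a network and, if it does not, how much flow must be given up to recover it.

Our main contribution is an exact answer for deterministic rules that never exceed a reported peak. The table gives the largest fraction of the maximum flow that such a rule can guarantee on all bipartite problems. Every entry is attained.

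\begin{center}
\begin{tabular}{l|c|c|c}
Agents & OSP & OSP and consistent & Theorems\\ \hline
nodes & $1$ & $1$ & \ref{t:nodes}\\
edges & $2\sqrt2-2$ & $1/2$ & \ref{t:alg}, \ref{t:hard}, \ref{t:cons}\\
edges and the nodes of one side & $1-1/e$ & $1/2$ & \ref{t:cons}, \ref{t:mixed}\\
edges and all nodes & $1/2$ & $1/2$ & \ref{t:cons}, \ref{t:mixed}
\end{tabular}
\end{center}

The second row is the central result. Its optimal mechanism is easy to describe: plan a maximum flow as if the remaining agents had unlimited capacity, move towards it along a straight line, and make a new plan whenever somebody stops. The guarantee holds for the intersection of any two polymatroids, and we prove it by averaging the minimum cuts of all the plans. The matching impossibility uses a network built on the Hamming cube. The same row puts a number on the price of consistency. Consistency alone permits a maximum flow, and obvious strategyproofness alone permits about $83\%$ of it. Together they guarantee no more than an arbitrary maximal flow does.

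Several of our tools have precedents. The relation between obvious strategyproofness and clocks goes back to Li~\cite{li}. For binary allocation with payments, clock auctions are developed in~\cite{msegal}, and recent welfare bounds appear in~\cite{clock,twodir}; the lower bound for OSP mechanisms in~\cite{clock} also passes through a simulation by a clock. Those clocks raise prices, whereas ours raise quantities. Our algorithmic problem resembles query-commit matching~\cite{mr}, but there a successful query commits a whole edge, whereas here an edge is filled gradually up to an unknown capacity. The averaging of cuts is in the spirit of primal-dual analyses of online matching~\cite{djk}. For the entry $1-1/e$ we adapt the differential inequality of the continuous greedy algorithm~\cite{ccpv} and the triangular instance of online matching~\cite{kvv,kp}.

Section~\ref{s:model} sets out the model and the axioms, relates OSP rules to clocks, and describes the optimistic algorithm. Section~\ref{s:nodes} treats agents on nodes. Section~\ref{s:edges} treats agents on edges and contains the main proofs. Section~\ref{s:mixed} allows both kinds of agent.

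\section{Maximum Flows and the Optimistic Algorithm}\label{s:model}

\subsection{Model}

A \emph{problem} $(G,s,d,u)$ consists of a bipartite graph $G=(S\cup D,E)$ together with finite nonnegative supplies $s_i$, demands $d_j$ and edge capacities $u_e$. It is convenient to treat nodes and edges alike, so for $a\in S\cup D\cup E$ we write $p_a$ for the supply, demand or capacity of $a$. A \emph{flow} is a vector $z\in\mathbb R_+^E$. For a node $a$, let $z_a$ be the total flow on the edges at $a$. The flow is \emph{feasible} if $z_a\le p_a$ for every node and edge $a$.

We write $z(X)=\sum_{e\in X}z_e$ and $|z|=z(E)$, and $z(A,B)$ for the flow on the edges between $A\subseteq S$ and $B\subseteq D$. The largest value $|z|$ of a feasible flow is denoted by $\nu$. As usual, $x_+=\max(x,0)$.

A set $N\subseteq S\cup D\cup E$ is occupied by agents. Agent $a$ has single-peaked preferences over $z_a$ with private peak $p_a$: she strictly prefers more up to $p_a$, and strictly prefers less beyond it. The graph and the other bounds are public. A \emph{rule} $\varphi$ selects a feasible flow for every problem. Thus, as in~\cite{cs13}, rules are deterministic, use only the peaks, and never exceed a reported peak. When the public data are fixed, $\varphi_a(p)$ denotes the amount of agent $a$ at the profile of peaks $p$. A rule \emph{guarantees} $\rho$ if its flow has value at least $\rho\nu$ in every problem.

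\subsection{Axioms}

\paragraph{Edge consistency.}
Suppose a rule selects $z$. Delete an edge $(i,j)$ and subtract $z_{ij}$ from $s_i$ and from $d_j$. The rule is \emph{consistent} if it always selects the restriction of $z$ in the reduced problem. By iteration, the same then holds when any set of edges is deleted.

\paragraph{Obvious strategyproofness.}
Fix the public data and a finite set $\Theta_a$ of possible peaks for each agent. A \emph{mechanism} is a finite game tree with perfect information and a flow at every leaf, together with a \emph{truthful} strategy for every agent and every peak in $\Theta_a$. It implements $\varphi$ if truthful play at each profile $p$ leads to $\varphi(p)$.

Consider an agent $a$, a single-peaked preference with peak in $\Theta_a$, and a vertex at which she moves and which can be reached when she is truthful. The mechanism is OSP if, in every such situation, the worst outcome possible when she remains truthful is at least as good for her as the best outcome possible when she deviates there. Both the worst and the best case range over all moves of the other agents. A rule is OSP if it has an OSP implementation for all public data and all finite sets $\Theta_a$. Such a rule is in particular strategyproof.

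Perfect information is without loss of generality~\cite{ag,pt}. Finite sets of peaks spare us games in continuous time; the rules we construct do not depend on these sets.

\subsection{Clocks}

A \emph{clock} holds a \emph{promise} $\pi_a$ for each agent. The promises start at zero, vary continuously, and never fall. An agent is \emph{active} until she chooses to \emph{stop}, after which her promise is constant. The clock uses only the public data and the history of stops. It ends with a flow that respects the public bounds and gives every agent exactly her promise. A truthful agent stops when her promise reaches her peak, and truthful play defines the rule \emph{computed} by the clock.

\begin{lemma}\label{l:clock}
A rule computed by a clock is OSP.
\end{lemma}

\begin{proof}
Ask an active agent $a$ whether she stops each time her promise first reaches an element of $\Theta_a$, and require her to stop at the largest one. Put simultaneous questions in a fixed order. This gives a finite tree. Suppose an agent who has been truthful so far is asked at level $q$. If $q=p_a$, the truthful answer gives her peak. If $q<p_a$, remaining truthful gives an amount in $[q,p_a]$, while deviating gives $q$.
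\end{proof}

For the impossibility results we need a converse. It says that an adversary may treat any OSP rule as a clock, up to a small error.

\begin{lemma}\label{l:adv}
Let $\varphi$ be OSP. Fix the public data and numbers $K,\eta>0$ with $K/\eta$ an integer. There is a procedure with the following properties.
\begin{itemize}
\item[(a)] It starts from $\pi=0\in\mathbb R^N$ and takes finitely many steps. A step leaves $\pi$ unchanged or raises one coordinate by at most $\eta$.
\item[(b)] Between steps an adversary may \emph{freeze} any agents, whose coordinates are never raised again.
\item[(c)] At the end there is a profile $p$, with $p_a=K$ for every unfrozen agent, such that $\pi_a\le\varphi_a(p)\le\pi_a+2\eta$ for all $a\in N$.
\end{itemize}
\end{lemma}

\begin{proof}
Take an OSP implementation for $\Theta_a=\{0,\eta,\dots,K\}$. Give an agent with peak $q$ the single-peaked utility $U_q(x)=\min(x,q)-(\eta/K)(x-q)_+$. Then $U_q(x)=x$ for $x\le q$, and $U_q(x)\ge q-\eta$ for $q\le x\le K$.

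We maintain levels $\ell_a$, initially zero, and a set of profiles $T=\prod_aT_a$, and we put $\pi_a=(\ell_a-2\eta)_+$. An agent is either \emph{open}, with $\ell_a<K$ and $T_a=\{\ell_a,\ell_a+\eta,\dots,K\}$, or \emph{closed}, with $T_a$ a singleton. All agents start open. The invariant is that, for every $p\in T$,
\[
\varphi_a(p)\ge\ell_a-2\eta\ \text{ for all }a,\qquad \varphi_a(p)\le\ell_a\ \text{ for all closed }a .
\]
When an open agent is frozen we close her with $T_a=\{\ell_a\}$, which preserves the invariant. Freezing a closed agent changes nothing.

If all profiles in $T$ lead to the same leaf, the procedure ends. Then $\varphi$ is constant on $T$, so $\varphi_a\le\ell_a$ for open agents too, because $\ell_a\in T_a$. The largest profile in $T$ satisfies (c), since the steps below never remove $K$ from any $T_a$.

Otherwise, consider the last vertex reached by all profiles in $T$, and let $a$ be the agent who moves there. She is open, and some $q\in T_a$ makes a different move from $K$. If $\varphi_a(K,p_{-a})\le\ell_a$ for all $p\in T$, close $a$ with $T_a=\{K\}$.

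If not, some amount $x\in(\ell_a,K]$ is possible after the move of $K$. Obvious strategyproofness for the peak $q$ then gives
\[
\varphi_a(q,p_{-a})\ \ge\ U_q(x)\ \ge\ \ell_a-\eta\qquad\text{for all }p\in T .
\]
Since $p_a\ge\ell_a$, strategyproofness gives $\varphi_a(p)\ge U_{p_a}(\varphi_a(q,p_{-a}))\ge\ell_a-\eta$ for all $p\in T$. We may therefore delete $\ell_a$ from $T_a$ and raise $\ell_a$ by $\eta$, closing $a$ if $\ell_a$ reaches $K$. Every step shrinks $T$, so the procedure is finite.
\end{proof}

Whenever we use Lemma~\ref{l:adv}, every edge is an agent, and we call $(\pi_e)_{e\in E}$ the \emph{promised flow}. The adversary could freeze everyone at any moment, so (c) has two consequences throughout the procedure. First, the promised flow respects the public bounds. Second, the promise of a node agent differs from the promised flow through her node by at most $2\eta|E|$; once she is frozen, that flow can therefore grow by at most $4\eta|E|$. Note also that $p\ge\pi$ at the end. We always take a sequence of networks indexed by $n$ and choose $\eta$ with $\eta|E|^2\to0$. The errors caused by $\eta$, summed over all nodes and edges, are then $o(1)$.

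\subsection{The Optimistic Algorithm}\label{s:alg}

Let $N=E$. We describe the algorithm for more general public constraints. A \emph{polymatroid} is a set
\[
P(f)=\{z\in\mathbb R_+^E:\ z(X)\le f(X)\text{ for all }X\subseteq E\},
\]
where $f$ is finite, nondecreasing and submodular, and $f(\emptyset)=0$. Let the public constraint be $z\in P:=P(f_1)\cap P(f_2)$, so that $\nu=\max\{|z|:z\in P,\ z\le u\}$. The definitions of a clock and of OSP, and Lemma~\ref{l:clock}, apply unchanged.

In the bipartite problem, $f_1(X)$ is the total supply of the suppliers that meet $X$, and $f_2(X)$ is the total demand of the demanders that meet $X$. Another instance is a transshipment problem in which the agents' links are the only arcs between a public upstream network and a public downstream network, and all lead downstream; see~\cite{meg}.

The \emph{optimistic clock} promises each edge its current flow. It starts with $z=0$, lets the agents with peak zero stop, and then proceeds in rounds.
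\begin{enumerate}
\item Let $L$ be the set of active edges. Choose a \emph{plan}: a vector $g\ge0$, supported on $L$, that maximizes $|g|$ subject to $z+g\in P$.
\item Move along $z+\lambda g$, raising $\lambda$ from $0$. If $\lambda$ reaches $1$, the clock ends. If some agents stop earlier, keep the flow reached and begin a new round.
\end{enumerate}
Ties between plans may be broken in any way that uses only the public data and the history. There are at most $|E|+1$ rounds. In the bipartite case each needs one maximum flow computation.

\paragraph{Example.}
Take the complete bipartite graph with $s=d=(1,2)$, and list the edges as $11,12,21,22$. Let the peaks be $u=(3,3,3,1)$, and break ties by the edge-fair rule. The first plan is $(\frac12,\frac12,\frac12,\frac32)$. Edge $22$ stops at $\lambda=\frac23$, when the flow is $(\frac13,\frac13,\frac13,1)$. The second plan adds $\frac13$ to each of the edges $12$ and $21$, and is completed. The value is $\frac83$, while the maximum flow $(0,1,1,1)$ has value $3$. The loss is the flow on edge $11$, which occupies two nodes that later turn out to be scarce.

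\section{Model 1: Agents on Nodes}\label{s:nodes}

Let $N=S\cup D$. The \emph{edge-fair rule} selects the maximum flow whose vector of edge flows, sorted in increasing order, is lexicographically largest. It is consistent~\cite[Theorem~1]{cs13}.

We call a rule \emph{separably convex} if it selects a maximum flow minimizing $C(z)=\sum_{a\in S\cup D\cup E}c_a(z_a)$, where the $c_a$ are continuous convex functions that do not depend on the peaks, and are strictly convex either for all edges or for all nodes. The proof below shows that all minimizers have the same node totals. We require any remaining tie to be broken using only these totals and the public data. The egalitarian allocation of~\cite{bims} is Lorenz dominant, so it is obtained by taking $c_a(x)=x^2$ on nodes and $c_a=0$ on edges.

\begin{theorem}\label{t:nodes}
With agents on the nodes, the edge-fair rule and all separably convex rules are computed by clocks, and hence are OSP.
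\end{theorem}

\begin{proof}
Let $b$ be a vector of node bounds, possibly infinite. Call a flow \emph{$(b,V)$-optimal} if it is best, by the criterion of the rule, among the flows of value $V$ that respect $b$ and $u$. We first prove a monotonicity property familiar from the successive shortest path algorithm~\cite{amo}: if $z$ is $(b,V)$-optimal, $z'$ is $(b,V')$-optimal and $V\le V'$, then $z_a\le z'_a$ at every node $a$.

Add a source and a sink, so that node totals become flows on the source and sink arcs. Decompose $z'-z$ into simple source-sink paths and cycles, each agreeing in sign with $z'-z$. The paths use source and sink arcs only in the forward direction. So if $z'_a<z_a$ at a node $a$, some cycle $\gamma$ of the decomposition uses the arc of $a$. It also uses an edge of $E$.

For small $\varepsilon>0$, the flows $z+\varepsilon\gamma$ and $z'-\varepsilon\gamma$ lie between $z$ and $z'$ on every arc. They therefore respect $b$ and $u$, and their values are $V$ and $V'$. On each arc of $\gamma$ the two amounts have moved strictly closer while keeping their sum. Hence
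\[
C(z+\varepsilon\gamma)+C(z'-\varepsilon\gamma)<C(z)+C(z'),
\]
contradicting optimality. For the edge-fair rule, apply this with $C(z)=\sum_{e\in E}\exp(-\kappa z_e)$. When $\kappa$ is large, lexicographic optimality gives $C(z)\le C(z+\varepsilon\gamma)$ and $C(z')\le C(z'-\varepsilon\gamma)$, which is again a contradiction.

The node totals of a $(b,V)$-optimal flow are thus unique and nondecreasing in $V$. They sum to $V$ on each side, so they are continuous in $V$.

The clock starts with all $b_a=\infty$, raises $V$ from zero, and promises these totals. When agent $a$ stops, it lowers $b_a$ to her promise. The current flow remains feasible and hence optimal, so no promise jumps, and hers can no longer change. The clock ends when $V$ is the maximum flow value for $b$. Under truthful play the final flow respects the true peaks, which are at most $b$. It is therefore a maximum flow of the true problem, and it is best in a set that contains all maximum flows of that problem.
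\end{proof}

\section{Model 2: Agents on Edges}\label{s:edges}

Now let $N=E$. The argument above worked because an augmenting path never lowers the total at a node. Such a path may lower the flow on an edge, and a clock cannot do that when the edge is an agent.

\subsection{Efficiency of the Optimistic Clock}

\begin{theorem}\label{t:alg}
With agents on the edges, and any two polymatroids as public constraints, the optimistic clock computes an OSP rule that guarantees $2\sqrt2-2$. This holds however ties between plans are broken.
\end{theorem}

Put $R=(1+\sqrt2)/2$, so that $1/R=2\sqrt2-2$, and put $\tau=2-\sqrt2$. We first construct two functions. The function $\mu$ will weight the minimum cuts of the successive rounds, and $H$ will charge the cost of the averaged cut to the flow. Subscripts $t$ and $x$ denote partial derivatives.

\begin{lemma}\label{l:H}
There are a continuous decreasing function $\mu$ on $[0,1]$, with $\mu(0)=1$ and $\mu(1)=0$, and a continuous function $H(t,x)$ on $0\le t\le1$, $0\le x\le\mu(t)$, both continuously differentiable on each of the regions $t\le\tau$ and $t\ge\tau$, with the following properties. Write $w=-\mu'$ and $H_*=H_t-wH_x$.
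\begin{itemize}
\item[(a)] $H(t,\cdot)$ is convex and nondecreasing, $H(t,0)=0$, and $H(0,x)=x$. For $t\ge\tau$ we have $H(t,\mu(t))=R(1-t)$.
\item[(b)] For $t\ne\tau$, the function $H+(1-t)H_*$ is nondecreasing in $x$.
\item[(c)] For $t\ne\tau$ and $x,y\in[0,\mu(t)]$, we have $(y-x)_+\le R+H_t(t,x)+H_*(t,\mu(t)-y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $m=\sqrt2-1$ and $c=1/\sqrt2$. Then $\tau=1-m$ and $R=1+m/2=c+c^2$.

\emph{The region $t\le\tau$.} Let $\mu(t)=R-m/(2(1-t))$, which falls from $1$ to $c$. Let $\kappa_t$ be the uniform measure of total mass $t$ on $[\mu(t)-c,\,c]$, and define
\[
M(t,x)=\int(x-\xi)_+\,d\kappa_t(\xi),\qquad H(t,x)=(1-t)x+M(t,x).
\]
The interval lies in $[0,\mu]$, is symmetric about $\mu/2$, and grows with $t$. The density of $\kappa_t$ on it is $2t(1-t)/(m(2-t))$. Thus $M$ is half this density times $(x-\mu+c)_+^2-(x-c)_+^2$, and is continuously differentiable. The first sentence of (a) is clear.

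The derivative of the density has the sign of $t^2-4t+2$, which is nonnegative for $t\le\tau$. Hence $(\kappa_{t'}-\kappa_t)/(t'-t)$ is a probability measure whenever $t<t'\le\tau$. The first moment of $\kappa_t$ is $t\mu(t)/2$, so as $t'\downarrow t$ the mean of this probability measure tends to $\theta:=(t\mu/2)'$. Integrating $(x-\xi)_+$ against it and using Jensen's inequality, we find that
\begin{equation}\label{e:M}
M_t(t,\cdot)\text{ is $1$-Lipschitz},\qquad M_t(t,x)\ge(x-\theta)_+ .
\end{equation}
By symmetry of the interval, $M(t,\mu-y)=\int(\xi-y)_+\,d\kappa_t=t\mu/2-ty+M(t,y)$. Therefore
\[
H(t,\mu-y)=(1-t)\mu+t\mu/2-y+M(t,y).
\]
Differentiate in $t$ with $y$ fixed. Since $((1-t)\mu)'=-R$, this gives
\[
H_*(t,\mu-y)=-R+\theta+M_t(t,y).
\]
Up to terms independent of $y$, the function in (b) at $x=\mu-y$ is $-y+M(t,y)+(1-t)M_t(t,y)$. It is nonincreasing in $y$, by \eqref{e:M} and because $M(t,\cdot)$ is $t$-Lipschitz. This proves (b). By \eqref{e:M}, the right side of (c) is
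\[
\theta-x+M_t(t,x)+M_t(t,y)\ \ge\ (\theta-x)_++(y-\theta)_+\ \ge\ (y-x)_+ .
\]

\emph{The region $t\ge\tau$.} The measure $\kappa_\tau$ has density $2m$ on $[0,c]$, so $H(\tau,x)=m(x+x^2)$. Keep $H(t,x)=m(x+x^2)$ for all $t\ge\tau$, and define $\mu\ge0$ by $m(\mu+\mu^2)=R(1-t)$. Then $\mu$ falls from $c$ to $0$, (a) holds, and $w=R/(m(1+2\mu))$. From $\mu\le c$ we get
\[
(1-t)w=\frac{\mu+\mu^2}{1+2\mu}\le\frac12,\qquad 2mw=\frac{2R}{1+2\mu}\ge1 .
\]
The derivative in $x$ of the function in (b) is $m(1+2x)-2m(1-t)w\ge0$. The right side of (c) is $R-mw(1+2\mu-2y)=2mwy\ge y\ge(y-x)_+$.
\end{proof}

We use two theorems of Edmonds~\cite{edmonds}. The \emph{intersection theorem} says that for two polymatroids $P(r_1)$ and $P(r_2)$ on a set $L$, the largest value of a common vector is $\min_{Y\subseteq L}(r_1(Y)+r_2(L\setminus Y))$. The \emph{greedy theorem} concerns $\hat f(h):=\max\{\ip qh:q\in P(f)\}$ for $h\ge0$. If $E$ is ordered so that $h$ is nonincreasing, then the vector $q$ with $q(Y)=f(Y)$ for every initial segment $Y$ lies in $P(f)$ and attains this maximum.

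\paragraph{Time and cuts.}
Fix a truthful run of the clock. Parametrize it by $t\in[0,1]$, letting a round that begins at time $t_0$ with plan $g$ move with velocity $v=g/(1-t_0)$. Every round has positive duration, and the last one ends at time $1$. During a round, the \emph{target}
\[
\bar z=z(t)+(1-t)v=z(t_0)+g
\]
is constant and lies in $P$.

The possible additions on $L$ to $z(t_0)$ within $P(f_k)$ form a polymatroid, defined by $r_k(Y)=\min_{Y\subseteq X\subseteq E}(f_k(X)-z(t_0)(X))$. By the intersection theorem there are sets $X_1,X_2$ covering $L$ with $|g|=\sum_k(f_k(X_k)-z(t_0)(X_k))$. Then
\[
|g|+g(X_1\cap X_2)=g(X_1)+g(X_2)\le\sum_k\bigl(f_k(X_k)-z(t_0)(X_k)\bigr)=|g| .
\]
Fix such a pair for each round. Outside the finitely many times at which rounds change,
\begin{equation}\label{e:cut}
L\subseteq X_1\cup X_2,\qquad v(X_1\cap X_2)=0,\qquad \bar z(X_k)=f_k(X_k)\quad(k=1,2).
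\end{equation}
For $k=1,2$ and $e\in E$ define
\[
F^k_e(t)=\int_t^1\one[e\in X_k(t')]\,w(t')\,dt'\ \in[0,\mu(t)],\qquad h^k_e(t)=H(t,F^k_e(t)).
\]
The vectors $F^1(0)$ and $F^2(0)$ form the averaged cut. The next lemma bounds its cost.

\begin{lemma}\label{l:pot}
For $k=1,2$ we have $\displaystyle \hat f_k(F^k(0))\le-\int_0^1\ip{v}{(h^k)'}\,dt$.
\end{lemma}

\begin{proof}
We omit the index $k$. For $t<1$ let
\[
\Phi(t)=\frac{\hat f(h(t))-\ip{z(t)}{h(t)}}{1-t}.
\]
This function is locally Lipschitz, and $\Phi(0)=\hat f(F(0))$. For $t$ near $1$ the clock is in its last round, so $F=\mu\one_X$ and $h=R(1-t)\one_X$. Then $\Phi=R(f(X)-z(X))=R(1-t)v(X)$, which tends to $0$. It thus suffices to show that $\Phi'\ge\ip v{h'}$ almost everywhere.

Fix $t\ne\tau$ in the interior of a round such that $\hat f\circ h$ is differentiable at $t$. Order $E$ by nonincreasing $F_e(t)$, and let $q$ be the greedy vector of this order. The function $t'\mapsto\hat f(h(t'))-\ip q{h(t')}$ is nonnegative, and it vanishes at $t$ because $H(t,\cdot)$ is nondecreasing. Hence $(\hat f\circ h)'=\ip q{h'}$ at $t$. Put $\delta=q-\bar z$, so that $q-z=\delta+(1-t)v$. Then
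\[
\Phi'=\frac{\ip{q-z}{h}}{(1-t)^2}+\frac{\ip{q-z}{h'}-\ip vh}{1-t}
=\ip v{h'}+\frac{\ip{\delta}{h+(1-t)h'}}{(1-t)^2}.
\]
We show that the last term is nonnegative.

Let $\beta=H+(1-t)H_*$ and $\gamma=(1-t)wH_x$, viewed as functions of $x$. By Lemma~\ref{l:H}(a) and (b), both are nondecreasing and $\beta(0)=-\gamma(0)\le0$. The derivative $h'_e$ is $H_*(t,F_e)$ for $e\in X$, and $H_t(t,F_e)$ otherwise. So
\[
h_e+(1-t)h'_e=\bigl(\beta(F_e)-\beta(0)\bigr)+\one[e\notin X]\bigl(\gamma(F_e)-\gamma(0)\bigr)-\one[e\in X]\,\gamma(0).
\]
Thus $h+(1-t)h'$ is a nonnegative combination of the vectors $\one_Y$, $\one_{Y\setminus X}$ and $-\one_X$, where $Y$ ranges over the initial segments of the order.

The slack $\sigma(Z)=f(Z)-\bar z(Z)$ is nonnegative and submodular, and $\sigma(X)=0$ by \eqref{e:cut}. We have $\delta(Z)\le\sigma(Z)$ for all $Z\subseteq E$, with equality on initial segments. Hence $\delta(Y)\ge0$ and $\delta(X)\le0$. Finally,
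\[
\delta(Y\cap X)\le\sigma(Y\cap X)\le\sigma(Y)+\sigma(X)-\sigma(Y\cup X)\le\sigma(Y)=\delta(Y),
\]
so $\delta(Y\setminus X)\ge0$. Each of the three kinds of vector therefore has a nonnegative inner product with $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:alg}]
The rule is OSP by Lemma~\ref{l:clock}. Let $\Delta_e=(1-F^1_e(0)-F^2_e(0))_+$. If $e$ is active at time $t$, then it belonged to $X_1\cup X_2$ at all earlier times, and so
\begin{equation}\label{e:Delta}
\Delta_e\le\bigl(\mu(t)-F^1_e(t)-F^2_e(t)\bigr)_+ .
\end{equation}
Letting $t\to1$ shows that $\Delta_e=0$ for every edge that is active in the last round. Every other edge stopped at its peak, so it has $u_e=\int_0^1v_e\,dt$.

Let $z^*\in P$ satisfy $z^*\le u$ and $|z^*|=\nu$. Since $F^1_e(0)+F^2_e(0)+\Delta_e\ge1$, Lemma~\ref{l:pot} gives
\begin{equation}\label{e:dual}
\nu\ \le\ \hat f_1(F^1(0))+\hat f_2(F^2(0))+\sum_eu_e\Delta_e
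\ \le\ \int_0^1\sum_ev_e\bigl[\Delta_e-(h^1_e)'-(h^2_e)'\bigr]\,dt .
\end{equation}
By \eqref{e:cut}, an edge with $v_e(t)>0$ lies in exactly one of the sets $X_1,X_2$, say in $X_1$. Write $F^1_e(t)=\mu-y$ and $F^2_e(t)=x$. By \eqref{e:Delta} and Lemma~\ref{l:H}(c), the bracket in \eqref{e:dual} is at most
\[
(y-x)_+-H_*(t,\mu-y)-H_t(t,x)\ \le\ R .
\]
Hence $\nu\le R\int_0^1|v|\,dt=R\,|z(1)|$.
\end{proof}

\subsection{Optimality}

To show that no rule does better, we need a network in which the loss of the example cannot be avoided. We use two standard features of the Hamming cube. Nearby points agree in almost every coordinate, and yet any two sets that are not tiny contain a pair of nearby points.

\begin{theorem}\label{t:hard}
With agents on the edges, no OSP rule for bipartite problems guarantees more than $2\sqrt2-2$. In particular, no rule that always selects a maximum flow is OSP.
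\end{theorem}

\begin{proof}
Let $\alpha=1-1/\sqrt2$, and recall that $\tau=2-\sqrt2$. We shall use the identities
\begin{equation}\label{e:id}
(1-\alpha)(1-\tau)=\alpha,\qquad 2\alpha+(1-\alpha)\tau=1,\qquad 1-\alpha\tau=2\sqrt2-2 .
\end{equation}
Let $S$ and $D$ be copies of $\{0,1\}^n$. Let $b$ be the product measure under which each coordinate equals $1$ with probability $\alpha$, and give both copies of a point $x$ the bound $b(x)$. Join $x\in S$ to $y\in D$ if their Hamming distance is at most $n^{2/3}$.

If no edge joins $X\subseteq S$ to $Y\subseteq D$, then
\begin{equation}\label{e:conc}
\min\{b(X),b(Y)\}\le n^{-1/6}.
\end{equation}
To see this, assume both sets are nonempty. The distance to $X$ changes by at most $1$ when one coordinate changes, so its variance under $b$ is at most $n$ by the Efron--Stein inequality~\cite{es}. It is zero on $X$ and exceeds $n^{2/3}$ on $Y$, so its variance is at least $b(X)b(Y)n^{4/3}$.

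Apply Lemma~\ref{l:adv} with $K=1$. The adversary waits until the promised flow has value at least $\tau$. If this never happens, all peaks are $1$ and $\nu=1$, while the rule sends at most $\tau+o(1)<2\sqrt2-2$. Otherwise let $z$ be the promised flow at that moment, so that $|z|=\tau+o(1)$.

\emph{Choosing a coordinate.} Let $A_k\subseteq S$ and $B_k\subseteq D$ consist of the points whose $k$th coordinate is $1$, and let bars denote complements. The load $z_x/b(x)$ of a supplier $x$ lies in $[0,1]$. The functions $x_k-\alpha$ are orthogonal in $L^2(b)$ and have norm at most $1$. Bessel's inequality therefore gives
\[
\sum_k\bigl(z(A_k,D)-\alpha|z|\bigr)^2\le1 .
\]
The ends of an edge differ in at most $n^{2/3}$ coordinates, so
\[
\sum_k\bigl(z(A_k,\bar B_k)+z(\bar A_k,B_k)\bigr)\le n^{2/3}.
\]
By averaging, there is a $k$ for which the $k$th terms of both sums are $o(1)$. With $A=A_k$ and $B=B_k$ we obtain
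\[
z(A,B)=\alpha\tau+o(1),\qquad z(\bar A,\bar B)=(1-\alpha)\tau+o(1).
\]
The adversary freezes the edges between $\bar A$ and $\bar B$, and does nothing more. Let $p$ be the final profile and $z'=\varphi(p)$, so that $z\le z'\le p$.

\emph{The flow of the rule.} Since $b(A)=b(B)=\alpha$, the identities \eqref{e:id} give
\begin{align*}
|z'|&=z'(A,D)+z'(S,B)-z'(A,B)+z'(\bar A,\bar B)\\
&\le2\alpha-\alpha\tau+(1-\alpha)\tau+o(1)\ =\ 2\sqrt2-2+o(1).
\end{align*}

\emph{The maximum flow.} Start with the restriction of $z$ to the edges between $\bar A$ and $\bar B$, which is feasible at $p$. The unused supply of $A$ is $\alpha$. The unused demand of $\bar B$ is $(1-\alpha)(1-\tau)+o(1)=\alpha+o(1)$. The edges between $A$ and $\bar B$ have capacity $1$, so we can add flow on them until each has a saturated endpoint. By \eqref{e:conc}, the unsaturated nodes of $A$ or those of $\bar B$ then have measure $o(1)$. We have therefore added at least $\alpha-o(1)$. The same argument adds at least $\alpha-o(1)$ between $\bar A$ and $B$. Hence $\nu\ge(1-\alpha)\tau+2\alpha-o(1)=1-o(1)$.
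\end{proof}

\subsection{The Price of Consistency}

\emph{Progressive filling} starts from the zero flow and raises all edges at the same speed, halting an edge when it or one of its endpoints reaches its bound. Its outcome is the max-min fair flow. This is the unique feasible flow in which every edge is at capacity or carries a largest flow at some saturated endpoint~\cite[Section~6.5]{bg}.

\begin{theorem}\label{t:cons}
Suppose the agents are the edges, alone or together with the nodes of one or both sides. Progressive filling is OSP and consistent, and guarantees $1/2$. No OSP and consistent rule guarantees more.
\end{theorem}

\begin{proof}
Progressive filling is a clock whichever bounds are private. The property that characterizes its outcome $z$ is inherited by every reduced problem, so it is consistent. Let $Q$ be the set of saturated nodes. Every edge that misses $Q$ is at capacity, so
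\[
\nu\le\sum_{a\in Q}z_a+\sum_{e\text{ missing }Q}z_e\le2|z| .
\]

For the converse we may assume that $N=E$, because a node agent with a single possible peak amounts to a public bound. Let $\varphi$ be OSP and consistent. Take the complete bipartite graph with $n$ nodes on each side, where $16$ divides $n$, and with unit supplies and demands. Apply Lemma~\ref{l:adv} with $K=1$.

The adversary waits until the promised flow has value at least $n/4$. If this never happens, the rule sends at most $n/4+o(1)$ while $\nu=n$. Otherwise, by averaging, there are $A\subseteq S$ and $B\subseteq D$ of size $n/16$ with a promised flow of at least $n/1024$ between them. The adversary freezes the edges between $\bar A$ and $\bar B$. The final flow $z=\varphi(p)$ satisfies
\[
W:=z(A,B)\ge n/1024,\qquad |z|\le|A|+|B|+n/4+o(1)=3n/8+o(1).
\]

For large $n$, at most $3n/4$ demanders receive more than $1/2$. So there is a set $B'\subseteq\bar B$ of $n/8$ demanders who each receive at most $1/2$. Divide $B'$ at random among the suppliers in $A$, two to each, and \emph{select} the corresponding edges. The expected flow on them is $z(A,B')/|A|\le1$. Fix a division for which this flow is at most $1$. In the same way, select two edges from each node of $B$ to suppliers in $\bar A$ who send at most $1/2$, with all these suppliers distinct and with total flow at most $1$.

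Delete every edge that is neither selected nor between $A$ and $B$. By consistency, the rule sends at most $W+2$ in the reduced problem. In that problem each $i\in A$ has supply at least $z(\{i\},B)$, and its two selected neighbors have demand at least $1/2$. The selected edges were not frozen, so they have capacity $1$. We can therefore send $z(\{i\},B)/2\le1/2$ on each selected edge at $i$. Doing this for all nodes of $A$, and likewise for all nodes of $B$, gives a feasible flow of value $2W$. The guarantee of $\varphi$ is at most $(W+2)/(2W)$, which tends to $1/2$.
\end{proof}

\section{Model 3: Agents on Nodes and Edges}\label{s:mixed}

The optimistic clock relies on knowing the supplies and the demands. The last result measures the value of that knowledge.

\begin{theorem}\label{t:mixed}
If the agents are the edges and the nodes of one side, the best guarantee of an OSP rule is $1-1/e$. If the agents are the edges and all the nodes, it is $1/2$.
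\end{theorem}

\begin{proof}
\emph{One side: a clock.} By symmetry let $N=E\cup S$. Call an edge \emph{live} if both it and its supplier are active, and call a demander live if it has a live edge. For $t\in[0,1]$, let each live demander $j$ draw flow at rate $d_j$, divided equally among its live edges. This is a clock. If $Z(t)$ is the value of its flow, then $Z'(t)$ is the total demand of the live demanders.

In any feasible flow, the live demanders receive at most $Z'(t)$. All other flow passes through a stopped supplier, or through a stopped edge of an active supplier. The peaks of these agents sum to at most $Z(t)$. Hence $\nu\le Z'(t)+Z(t)$, and integration gives $Z(1)\ge(1-1/e)\nu$.

\emph{One side: impossibility.} Take the complete bipartite graph with $n^n$ suppliers and $n$ demanders of unit demand. Apply Lemma~\ref{l:adv} with $K=n$. Put $S_1=S$ and $D_1=D$. Stage $k$ lasts until the promised flow has value at least $k$. The adversary then acts as follows.
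\begin{itemize}
\item Let $S_{k+1}$ be the $|S_k|/n$ suppliers in $S_k$ whose promised flow grew least during the stage. Freeze the suppliers in $S_k\setminus S_{k+1}$.
\item Let $j_k$ be a demander in $D_k$ with the least promised flow, and put $D_{k+1}=D_k\setminus\{j_k\}$. Freeze the edges between $S_{k+1}$ and $j_k$.
\end{itemize}
During stage $k$, every edge outside $S_k\times D_k$ is frozen or has a frozen supplier. A completed stage therefore adds at least $1-o(1)$ between $S_k$ and $D_k$, uniformly in $k$. It raises the average promised flow of a demander in $D_k$ by at least $(1-o(1))/(n-k+1)$. This average does not fall when $j_k$ is removed, and it never exceeds $1$. The number $k_0$ of completed stages thus satisfies $\sum_{k\le k_0}1/(n-k+1)\le1+o(1)$, so $k_0\le(1-1/e+o(1))n$. The procedure ends in stage $k_0+1$, and the rule sends at most $k_0+1+o(1)$.

For each $k\le k_0$, the suppliers in $S_k\setminus S_{k+1}$ have total peak at least $1-o(1)$, and their edges to $j_k$ were never frozen. They can therefore send $1-o(1)$ to $j_k$. A supplier in $S_{k_0+1}$ has peak $n$ and can serve all of $D_{k_0+1}$. Hence $\nu\ge(1-o(1))n$, and the guarantee is at most $1-1/e$.

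\emph{Both sides.} Progressive filling guarantees $1/2$ by Theorem~\ref{t:cons}. For the converse, apply Lemma~\ref{l:adv} with $K=1$ to the complete bipartite graph with $n$ nodes on each side. The adversary waits until the promised flow has value at least $1$. If this never happens, the rule sends at most $1+o(1)$ while $\nu=n$.

Otherwise choose a supplier $i$ and a demander $j$ whose promised flows are at most $1/n+o(1)$. Freeze all the other nodes and the edge $(i,j)$. Every edge is now frozen or has a frozen endpoint, so the rule sends at most $1+o(1)$. But $i$ and $j$ have peak $1$, and on each side the peaks of the other nodes sum to at least $1-o(1)$. The other suppliers can send $1-o(1)$ to $j$ while $i$ sends $1-o(1)$ to the other demanders. Hence $\nu\ge2-o(1)$.
\end{proof}

\paragraph{Remark.}
The adversaries in Theorems~\ref{t:hard}--\ref{t:mixed} choose the peaks after observing the promises, which is legitimate because the rule is deterministic. These arguments do not bound the expected flow of a lottery over OSP rules, and we leave that question open.

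\end{document}
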